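# ON GENERIC IDENTIFIABILITY OF SUMS OF MULTILINEAR RANK $(1,L_r,L_r)$ TERMS NEAR THE PARAMETER COUNT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an $I\times J\times K$ tensor that is a generic sum of $R$ terms of multilinear rank $(1,L_r,L_r)$ determines these terms. The ranks may differ, and no factor matrix needs full column rank. We prove uniqueness if there are positive integers $g,h$ with $gh\ge R$, $\max L_r\le\min\{J-3g,K-3h\}$ and
$$\sum_r L_r(J+K-L_r)\le (I-1)(J-2g)(K-2h).$$
The factor $I-1$ is optimal for every $I\ge2$. Consequently, when $J$, $K$ and the ranks $L_r<\min\{J,K\}$ grow in fixed proportions, counting parameters decides uniqueness for all values of $I$ but one. For equal ranks $L$, we also show that the threshold for $R$ is asymptotic to $\min\{IJK/(I+L(J+K-L)),\,(J-L)(K-L)\}$ whenever $I$, $J-L$ and $K-L$ tend to infinity, at arbitrary rates.

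*2020 Mathematics Subject Classification.* 15A69, 14N07.

*Key words and phrases.* Block term decomposition, multilinear rank, generic uniqueness, join, nondefectivity.

## 1. Introduction.

### 1.1. Content of the paper.

Decompositions into terms of multilinear rank $(1,L_r,L_r)$ were introduced by De Lathauwer [5]. In blind source separation, each term represents one of $R$ sources, and each of the $I$ slices of the tensor is an observed mixture [6]. Uniqueness of the decomposition means that the mixtures determine the sources.

Yang, Che, Liu, Kang, Peng, Xiao and Cheng [12] treat the case $I\ge R$. From a criterion on the low-rank matrices in the span of the sources ([12, Theorem 1.7], see also [6]), they derive generic uniqueness for $I\ge R$ and $K\ge\sum L_r$, under further conditions on $J$ and the ranks [12, Theorem 1.9].

The closest later work is that of Domanov and De Lathauwer [7]. They prove generic uniqueness if
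$$L_1=\dots=L_R=L\quad\text{and}\quad R\le\min\{I,(J-L)(K-L)\} \tag{1}$$
[7, Theorem 2.16]. They also prove it if $\sum L_r\le\min\{K,(I-1)(J-1)\}$ and $J\ge\max_{r\neq s}(L_r+L_s)$ [7, Theorem 2.17]. Every condition collected in [7, Table 1.1] requires $I\ge R$ or $\max\{J,K\}>\sum L_r-\min L_r$.

General results of Blomenhofer and Casarotti [3, 4] avoid these requirements. If $D$ is the largest number of parameters in one term, they give finitely many decompositions for $R\le IJK/D-D$. For equal ranks, this can be combined with a theorem of Massarenti and Mella [9] to obtain uniqueness. These results need $D^2<IJK$, so they do not apply once $\max L_r\ge\sqrt I$.

In this paper we remove both hypotheses $I\ge R$ and $K\ge\sum L_r$, and obtain bounds close to the parameter count for small and large ranks alike.

### 1.2. Definitions.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $1\le L_r\le\min\{J,K\}$ for $1\le r\le R$. Throughout, we write
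$$L=\max_r L_r,\qquad \Lambda=\sum_{r=1}^R L_r,\qquad N=\sum_{r=1}^R L_r(J+K-L_r).$$

**Definition 1.1.** A *decomposition of type* $(L_1,\dots,L_R)$ of $\mathcal X\in\mathbb K^{I\times J\times K}$ is an expression
$$\mathcal X=\sum_{r=1}^R a_r\otimes X_r,\qquad a_r\in\mathbb K^I,\quad X_r\in\mathbb K^{J\times K},\quad \operatorname{rank}X_r\le L_r .$$
It is *essentially unique* if every decomposition of $\mathcal X$ of this type has the same terms, up to order.

**Definition 1.2.** Write $X_r=U_rV_r^T$ with $U_r\in\mathbb K^{J\times L_r}$ and $V_r\in\mathbb K^{K\times L_r}$. The decomposition is *generically unique* if it is essentially unique for all $(a_r,U_r,V_r)_{r}$ outside a set of Lebesgue measure zero.

These are the notions used in [7]. A competing decomposition may have terms of smaller rank, so they imply uniqueness among decompositions with ranks exactly $L_r$.

### 1.3. Main results.

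A necessary condition for generic uniqueness is the *parameter count*
$$N+R(I-1)\le IJK. \tag{2}$$
Our results are partial converses to it. They hold over both $\mathbb R$ and $\mathbb C$.

**Theorem 1.3.** *Let $g,h$ be positive integers with $gh\ge R$ and $L\le\min\{J-3g,\,K-3h\}$. If*
$$N\le (I-1)(J-2g)(K-2h), \tag{3}$$
*then the decomposition in Definition 1.1 is generically unique. For no $I\ge2$ can the factor $I-1$ in (3) be replaced by a larger real number.*

**Corollary 1.4.** *Fix $J,K,L_1,\dots,L_R$ with $L<\min\{J,K\}$, and put $\Theta=N/(JK)$. For all sufficiently large integers $m$, the decomposition of type $(mL_1,\dots,mL_R)$ in format $I\times mJ\times mK$ is generically unique for every $I\ge\lfloor\Theta\rfloor+2$, and for no $I\le\lfloor\Theta\rfloor$.*

Both outcomes occur at the remaining value $I=\lfloor\Theta\rfloor+1$ (Examples 1 and 2).

Condition (3) is close to (2) when $I$ is large and $g/J$, $h/K$ are small. The next theorem also covers values of $R$ comparable to $JK$.

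**Theorem 1.5.** *Let $0<\varepsilon<1$, and assume*
$$I\ge1200\,\varepsilon^{-3},\qquad \min\{J,K\}-L\ge12\,\varepsilon^{-1}. \tag{4}$$
*If $\Lambda\ge IL$ and $N+RI\le(1-\varepsilon)IJK$, then the decomposition in Definition 1.1 is generically unique.*

**Corollary 1.6.** *Let $L_1=\dots=L_R=L$, let $0<\varepsilon<1$, and assume (4). Put*
$$R^*=\min\Big\{\frac{IJK}{I+L(J+K-L)},\ (J-L)(K-L)\Big\}.$$
*Generic uniqueness holds for $R\le(1-\varepsilon)R^*$ and fails for $R>(1+\varepsilon)R^*$.*

**Remark 1.** Take the format $100\times1000\times1000$ and all $L_r=100$. Then [12, Theorem 1.9] gives generic uniqueness for $R\le10$, and (1) gives it for $R\le100$. Theorem 1.3 with $g=h=22$ gives it for $R\le476$, while (2) excludes $R>526$. In small formats our size hypotheses can fail although the earlier criteria apply.

### 1.4. Outline of the paper.

In Section 2 we split the question of independence of tangent spaces into smaller ones, following the method developed for rank-one terms by Strassen [10], Lickteig [8], and Abo, Ottaviani and Peterson [1]. We then show that independence with one column removed gives uniqueness, and prove Theorem 1.3 and Corollary 1.4. Section 3 contains the proofs of Theorem 1.5 and Corollary 1.6.

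## 2. Tangent space criteria of uniqueness.

Let $A,B,C$ have dimensions $I,J,K$. Suppose that $a_r\ne0$ and that $X_r$ has rank $L_r$, with column space $B_r\subset B$ and row space $C_r\subset C$. The manifold of such terms has, at $a_r\otimes X_r$, the tangent space
$$a_r\otimes T_r+A\otimes X_r,\qquad T_r=B_r\otimes C+B\otimes C_r. \tag{5}$$
Its dimension is $I-1+L_r(J+K-L_r)$. The following necessary conditions are standard.

**Lemma 2.1.** *Generic uniqueness implies (2) and $R\le(J-L)(K-L)+1$. If $R\ge2$, it also implies $I\ge2$.*

*Proof.* Suppose the spaces (5) are never independent. Apply the constant rank theorem to the map that sums the terms, on the open set where its differential has maximal rank. Every decomposition in this set then lies in a positive-dimensional family with the same sum, so generic uniqueness fails.

Hence the spaces (5) are independent somewhere, which gives (2). If $L_r=L$ and $R-1>(J-L)(K-L)=\operatorname{codim}T_r$, then a nontrivial combination of the $X_s$, $s\ne r$, lies in $T_r$. Tensoring it with $a_r$ gives a dependence. If $I=1$ and $R\ge 2$, the first two spaces both contain $A\otimes B_1\otimes C_2$. □

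From now on, vector spaces are complex and topological terms refer to the Zariski topology, unless stated otherwise.

### 2.1. Independence of tangent spaces.

In this subsection $A,B,C$ have arbitrary dimensions.

**Definition 2.2.** A *pattern* in $A\otimes B\otimes C$ is a finite family of pairs of integers $(b_s,c_s)$ with $0\le b_s\le\dim B$ and $0\le c_s\le\dim C$, in which some indices with $b_s,c_s\ge1$ are *marked*.

A *realization* consists of nonzero vectors $a_s\in A$, subspaces $B_s\subset B$ and $C_s\subset C$ of dimensions $b_s$ and $c_s$, and a rank-one matrix $Z_s\in B_s\otimes C_s$ for each marked $s$. With $T_s$ as in (5), put
$$E_s=\begin{cases}a_s\otimes T_s+A\otimes Z_s&\text{if $s$ is marked},\\ a_s\otimes T_s&\text{otherwise}.\end{cases}$$
The pattern is *free* if the sum of the $E_s$ is direct for some realization.

The realizations form an irreducible variety on which each $\dim E_s$ is constant. So for a free pattern, the sum is direct on a dense open set of realizations.

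**Lemma 2.3.** *Let $d_s\le\dim B$ and $\sum d_s\le\dim A\cdot\dim B$. For general $a_s\in A$ and general subspaces $B_s\subset B$ of dimensions $d_s$, the sum $\sum a_s\otimes B_s$ is direct.*

*Proof.* Run cyclically through a basis of $B$, giving the first $d_1$ vectors to $B_1$, the next $d_2$ to $B_2$, and so on. Each basis vector is used at most $\dim A$ times. Any $\dim A$ or fewer of the general vectors $a_s$ are independent, so the sum is direct. □

**Lemma 2.4.** *Given a pattern, write $B=\bigoplus_uB^u$, $C=\bigoplus_vC^v$, $b_s=\sum_ub_s^u$ and $c_s=\sum_vc_s^v$. Assign each marked $s$ to one cell $(u,v)$ with $b_s^u,c_s^v\ge1$. Suppose that for every cell, the pairs $(b_s^u,c_s^v)$, with the indices assigned to that cell marked, form a free pattern in $A\otimes B^u\otimes C^v$. Then the given pattern is free.*

*Proof.* The data $a_s$, $B_s^u\subset B^u$, $C_s^v\subset C^v$ and $Z_s$, with each $Z_s$ in its assigned cell, form an irreducible variety. It maps onto the variety of realizations of each cell. A general point therefore gives a direct sum in all cells at once.

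Take $B_s=\bigoplus_u B_s^u$ and $C_s=\bigoplus_v C_s^v$. Then each $E_s$ is the direct sum of the corresponding spaces of the cells, and the claim follows. □

**Lemma 2.5.** *Let $j,k$ be positive integers. A pattern without marked indices is free if $b_s\le j\le\dim B$ and $c_s\le k\le\dim C$ for all $s$, and*
$$\sum_s\Big(b_s+\frac{(j-b_s)c_s}{k}\Big)<(\dim A-1)j+1. \tag{6}$$

*Proof.* Give the positions $1,\dots,k$ the initial weight $\sum_sb_s$. For each $s$ in turn, let $\Gamma_s$ consist of $c_s$ currently lightest positions, and add $j-b_s$ to their weights. Since $0\le j-b_s\le j$, each step preserves the property that any two weights differ by at most $j$.

The final weights $w_l$ are integers whose mean is the left side of (6). Hence $w_l\le j\dim A$ for all $l$. For $k<l\le\dim C$ put $w_l=\sum_s b_s$, which obeys the same bound.

Split $C$ into lines, and give $s$ one dimension in each line $l\in\Gamma_s$. In the cell of the $l$-th line, $E_s$ is $a_s\otimes B$ if $l\in\Gamma_s$, and $a_s\otimes B_s$ otherwise. The total dimension is at most $w_l\dim B/j\le\dim A\cdot\dim B$. Now apply Lemmas 2.3 and 2.4. □

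The next lemma spreads the ranks $L_s$ over a grid of $g\times h$ cells. Here $\delta$ is the Kronecker symbol.

**Lemma 2.6.** *Let $g,h\ge1$. There are cells $(u(s),v(s))\in\{1,\dots,g\}\times\{1,\dots,h\}$ and integers $b_s^u,c_s^v$, for $1\le s\le R$, such that $\sum_ub_s^u=\sum_vc_s^v=L_s$ and the following hold.*

1. *At most $\lceil R/(gh)\rceil$ indices are assigned to any cell. If $h\le R$, the map $s\mapsto v(s)$ is onto.*
2. *The number $b_s^u-\delta_{u,u(s)}$ is the floor or ceiling of $(L_s-1)/g$, and $c_s^v-\delta_{v,v(s)}$ is the floor or ceiling of $(L_s-1)/h$.*
3. *$\sum_sb_s^u\le\lceil\Lambda/g\rceil$ and $\sum_sc_s^v\le\lceil\Lambda/h\rceil$.*

*Proof.* Let $u(s)\equiv s \pmod g$. Cut $1,\dots,R$ into $h$ consecutive runs whose lengths differ by at most one, longer runs first. Let $v(s)$ be the number of the run containing $s$. This gives item 1.

Give each $s$ one unit at position $u(s)$. The totals at the $g$ positions are those obtained by dealing $R$ units cyclically. Continue this cyclic dealing with $L_1-1$ units for the index $1$, then $L_2-1$ units for the index $2$, and so on. Let $b_s^u$ count the units of $s$ at position $u$. Define $c_s^v$ in the same way, starting from $v(s)$. Items 2 and 3 follow. □

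We record two consequences. Let $j,k$ be positive integers. By item 2,
$$gj\ge L+g\ \Longrightarrow\ b_s^u\le j,\qquad hk\ge L+h\ \Longrightarrow\ c_s^v\le k. \tag{7}$$
Next, fix a cell $(u,v)$. Let $c_s'\ge c_s^v-\delta_{v,v(s)}$ be integers with $\sum_sc_s'\le\Lambda/h+e$, where $e\in\{0,1\}$. Then
$$\sum_s\Big(b_s^u+\frac{(j-b_s^u)c_s'}{k}\Big)<1+\frac{ej}{k}+\frac1{ghk}\sum_sL_s(gj+hk+g+h-L_s). \tag{8}$$
Indeed, item 2 gives $b_s^u\ge\max\{0,L_s/g-1\}$ and $c_s'\ge\max\{0,L_s/h-1\}$. Hence $b_s^uc_s'\ge L_s(L_s-g-h)/(gh)$. Combining this with $\sum_sb_s^u<\Lambda/g+1$ and the bound on $\sum_s c_s'$ gives (8).

### 2.2. From independence to uniqueness.

Let $A,B,C$ again have dimensions $I,J,K$. We shall recover the terms from the space $W=\sum_r a_r\otimes B_r$. This space is also used in [7], and the relation between identifiability of tensors and of linear spaces is studied in [2].

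**Lemma 2.7.** *Assume $L\le J-2$ and $\Lambda\le(I-1)(J-1)$. There is a dense open set $\mathcal O\subset\prod_r\big(\mathbb P(A)\times\operatorname{Gr}(L_r,B)\big)$ on which the sum $W$ of the spaces $W_r=a_r\otimes B_r$ is direct, and such that two points of $\mathcal O$ with the same $W$ have the same summands $W_r$, up to order.*

*Proof.* The hypothesis forces $I\ge2$. By Lemma 2.3, there is a dense open set $\mathcal O$ on which the sum is direct and the $a_r$ are pairwise nonproportional. We shrink it twice.

First, consider the morphism $\mathcal O\to\operatorname{Gr}(\Lambda,A\otimes B)$ given by $W$. The image $\mathcal T\subset\operatorname{Hom}(W,(A\otimes B)/W)$ of its differential consists of the maps
$$\varphi(a_r\otimes f)=\dot a_r\otimes f+a_r\otimes\xi_r(f)\pmod W\qquad(f\in B_r,\ 1\le r\le R), \tag{9}$$
with arbitrary $\dot a_r\in A$ and $\xi_r\in\operatorname{Hom}(B_r,B)$. By generic smoothness, we may assume that $\mathcal T$ is the tangent space at $W$ to the closure of the image. Then $\mathcal T$ depends only on $W$.

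Second, we may assume that for all $r\ne s$,
$$a_r\otimes B\not\subset W+a_s\otimes B+A\otimes f\qquad\text{for general }f\in B_s. \tag{10}$$
To see this, fix $a_s$, $B_s$ and $0\ne f\in B_s$. The quotient of $A\otimes B$ by $a_s\otimes B+A\otimes f$ is $(A/\langle a_s\rangle)\otimes(B/\langle f\rangle)$. The images of general $a_i$ and $B_i$, $i\ne s$, are general in the two factors. We have $L_r+1\le J-1$ and $1+\sum_{i\ne s}L_i\le(I-1)(J-1)$. So by Lemma 2.3, the images of the $W_i$, $i\ne s$, and of one further vector $a_r\otimes f'$ span a space of dimension $1+\sum_{i\ne s}L_i$. This is an open condition on the point of $\mathcal O$, $f$ and $f'$ jointly, and it implies (10).

Now let $W=\bigoplus W_r=\bigoplus W_m'$ come from two points of $\mathcal O$, where $W'_m=a'_m\otimes B'_m$. Let $\pi_r,\pi_m'\in\operatorname{End}(W)$ be the associated projections. By (9), applied at both points, $\mathcal T\pi_r\subset\mathcal T$ and $\mathcal T\pi_m'\subset\mathcal T$.

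Suppose that $\pi_r\pi_m'\pi_s\ne0$ for some $r\ne s$. Choose $f\in B_s$ satisfying (10) such that $\pi_r\pi_m'(a_s\otimes f)=a_r\otimes f_1$ with $f_1\ne0$. For $\xi\in\operatorname{Hom}(B_r,B)$, let $\varphi\in\mathcal T$ be given by $\xi_r=\xi$, with all other data in (9) zero. Since $\varphi\pi_m'\in\mathcal T$, evaluating it at $a_s\otimes f$ gives
$$a_r\otimes\xi(f_1)\in W+a_s\otimes B+A\otimes f.$$
As $\xi(f_1)$ is arbitrary, this contradicts (10).

Hence every $\pi_m'$ preserves every $W_s$, and $W_s=\bigoplus_m(W_s\cap W_m')$. A nonzero intersection forces $a_m'$ to be proportional to $a_s$. Thus $W_s\subset W'_{m(s)}$ for an injective map $s\mapsto m(s)$. Comparing total dimensions gives $W_s=W'_{m(s)}$. □

**Proposition 2.8.** *Assume $L\le\min\{J-2,K-1\}$ and $\Lambda\le(I-1)(J-1)$. Suppose the pattern $(L_r,L_r)_{1\le r\le R}$, with all indices marked, is free in format $I\times J\times(K-1)$. Then the decomposition in format $I\times J\times K$ is generically unique over $\mathbb C$ and over $\mathbb R$.*

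*Proof.* Let $\mathcal Y$ be the irreducible variety of tuples of terms $(a_r\otimes X_r)_r$ with $\operatorname{rank}X_r\le L_r$. Let $\mathcal Y^\flat$ be the corresponding variety with $K-1$ columns.

Take a realization with independent $E_r$, and perturb each $Z_r$ inside $B_r\otimes C_r$ to a matrix of rank $L_r$. Independence is preserved, so the tangent spaces (5) are independent at a point of $\mathcal Y^\flat$. The sum map on $\mathcal Y^\flat$ is therefore generically finite onto its image.

Let $\mathcal G\subset\mathcal Y^\flat$ be the dense open set on which the terms are nonzero, the ranks are exactly $L_r$, and $([a_r],B_r)_r\in\mathcal O$. The complement of $\mathcal G$ has smaller dimension than the image of the sum map. Hence there is a dense open set $\mathcal G_0\subset\mathcal G$ such that every fibre meeting $\mathcal G_0$ is finite and contained in $\mathcal G$.

Fix a point of $\mathcal G_0$. Its extensions to $\mathcal Y$ are obtained by appending a column $f_r\in B_r$ to each matrix. They correspond bijectively to the vectors $w=\sum a_r\otimes f_r\in W$, and $w$ is the last column of the resulting tensor $\mathcal X$.

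Any decomposition of $\mathcal X$ truncates to a point of the finite fibre through our fixed point. Its truncated matrices already have ranks $L_r$, so their last columns lie in their column spaces $B_r'$. Thus $w\in W'=\bigoplus a_r'\otimes B_r'$.

Only finitely many spaces $W'$ arise from the fibre, and all have dimension $\Lambda$. For general $w\in W$, the condition $w\in W'$ therefore forces $W'=W$. By Lemma 2.7, the summands agree up to order. The terms of either decomposition are then the components of $\mathcal X$ in $\bigoplus_rW_r\otimes C$, so they coincide.

It follows that the essentially unique tuples are dense in $\mathcal Y$. They form a constructible set by Chevalley's theorem, so they contain a dense open set. Hence the exceptional parameters $(a_r,U_r,V_r)_r$ lie in a proper algebraic subset. This subset has measure zero, and so does its set of real points. Finally, a real decomposition that is unique over $\mathbb C$ is unique over $\mathbb R$. □

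### 2.3. Proof of Theorem 1.3.

*Proof.* Replacing $h$ by $\min\{h,R\}$ preserves the hypotheses, so assume $h\le R$. Put
$$j=\lfloor J/g\rfloor-1,\qquad k=\lfloor(K-1)/h\rfloor-1.$$
Then
$$L+g\le J-2g\le gj\le J-g,\qquad L+h\le K-2h\le hk\le K-h.$$
By (3), we have $\Lambda K\le N\le(I-1)\,gj\,hk$. In particular,
$$\Lambda\le(I-1)gj\le(I-1)(J-1). \tag{11}$$
So it suffices to verify the freeness hypothesis of Proposition 2.8.

Split $B$ into $g$ summands $B^u$ of dimension at least $j+1$. Split $\mathbb C^{K-1}$ into $h$ summands $C^v$ of dimension at least $k+1$. Distribute the ranks and the marked indices by Lemma 2.6. By Lemma 2.4, it suffices to treat one cell $(u,v)$.

Write $b_s=b_s^u$ and $c_s=c_s^v$. By (7) and (11),
$$b_s\le j,\qquad c_s\le k,\qquad \sum_sb_s\le\lceil\Lambda/g\rceil\le(I-1)j.$$
The cell has at most one marked index. Let $r$ be that index if it exists, and otherwise any index with $v(r)=v$. Split $C^v=\ell\oplus C'$, where $\ell$ is a line. Give $r$ one dimension in $\ell$, and put all remaining dimensions in $C'$. We apply Lemma 2.4 once more.

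*The part $A\otimes B^u\otimes C'$.* Its pattern is $(b_s,c_s')$ with $c_s'=c_s-\delta_{s,r}$, and it has no marked index. Since $\sum_s c_s'\le\lceil\Lambda/h\rceil-1\le\Lambda/h$, inequality (8) with $e=0$ gives
$$\sum_s\Big(b_s+\frac{(j-b_s)c_s'}k\Big)<1+\frac N{ghk}\le1+(I-1)j.$$
This pattern is free by Lemma 2.5.

*The part $A\otimes B^u\otimes\ell\cong A\otimes B^u$.* Write $B^u=\langle f\rangle\oplus B'$, so that $\dim B'\ge j$. Choose $B_s\subset B'$ for $s\ne r$. If $r$ is marked, choose $B_r\ni f$ and $Z_r=f$. Then
$$E_r\subset(A\otimes f)\oplus(a_r\otimes B'),\qquad E_s=a_s\otimes B_s\subset A\otimes B'\quad(s\ne r).$$
Since $\dim B'+\sum_{s\ne r}b_s\le I\dim B'$, Lemma 2.3 allows us to make these spaces independent.

This proves generic uniqueness. The optimality of $I-1$ is shown in Example 1. □

**Example 1.** Let $I\ge2$, $n>4I$ and $m\ge1$. Over either field, take
$$R=I+1,\qquad J=K=mn,\qquad L_1=\dots=L_{I-1}=m(n-1),\qquad L_I=L_{I+1}=mI.$$
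Consider any decomposition with these exact ranks. The space $B_1\cap\dots\cap B_{I-1}$ has codimension at most $m(I-1)$, so it contains a nonzero vector $f\in B_I$. Choose $0\ne z\in C_{I+1}$ and a nontrivial relation $\sum_r\lambda_ra_r=0$. For every scalar $t$,
$$\sum_ra_r\otimes X_r=\sum_ra_r\otimes(X_r+t\lambda_r\,f\otimes z).$$
No rank increases, because $f\in B_r$ for $r\le I$ and $z\in C_{I+1}$. So generic uniqueness fails.

On the other hand,
$$\Theta=\frac N{JK}=(I-1)\Big(1-\frac1{n^2}\Big)+\frac{2I(2n-I)}{n^2}\quad\text{satisfies}\quad I-1<\Theta<I-1+\frac{4I}n<I.$$
Given a real number $\kappa>I-1$, choose $n$ with $\Theta<\kappa$, put $g=h=R$, and take $m$ large. Then all hypotheses of Theorem 1.3 hold with $\kappa$ in place of $I-1$.

**Remark 2.** Theorem 1.8(i) of the preprint [11] asserts, for $K\ge J>L$, that a generic sum has finitely many decompositions whenever (2) is strict, $I\ge2$ and $\binom JL\ge R$. Example 1 with $m$ large is a counterexample to that assertion.

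### 2.4. Proof of Corollary 1.4.

*Proof.* Take $g=h=R$. Since $\Theta<\lfloor\Theta\rfloor+1$ and $L<\min\{J,K\}$, the hypotheses of Theorem 1.3 hold for the scaled data when $I=\lfloor\Theta\rfloor+2$ and $m$ is large. They then hold for every larger $I$.

If $2\le I\le\Theta$, then (2) fails. If $I=1\le\Theta$, then $R\ge2$, because each term contributes less than $1$ to $\Theta$. In both cases Lemma 2.1 excludes generic uniqueness. □

**Example 2.** In Example 1, uniqueness fails at $I=\lfloor\Theta\rfloor+1$. Now take $R=I$, $J=K=mn$ and all $L_r=m(n-1)$, where $n^2>I$. Then $\Theta=I(1-n^{-2})$, so again $I=\lfloor\Theta\rfloor+1$. This time generic uniqueness holds for $m^2\ge I$, by (1).

## 3. Proof of Theorem 1.5.

We now allow several marked indices in a cell, and reserve one slice for each of them.

**Lemma 3.1.** *Let $j,k,\rho,\tau$ be positive integers with $j>\rho$, and put $t=\rho\tau$. Let $\dim A=I>t$, $\dim B\ge j$ and $\dim C\ge k+\tau$. A pattern with at most $t$ marked indices is free if $b_s\le j-\rho$ and $c_s\le k$ for all $s$, and*
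$$\sum_sb_s\le(I-t)(j-\rho),\qquad \sum_s\Big(b_s+\frac{(j-b_s)c_s}k\Big)<(I-t-1)j+1. \tag{12}$$

*Proof.* Let $S$ be the set of marked indices. Write $A=A_0\oplus A_1$, and fix the $a_r$, $r\in S$, to be a basis of $A_0$. Thus $\dim A_1\ge I-t$. Consider the irreducible variety of realizations with these $a_r$ and with $a_s\in A_1$ for $s\notin S$.

The spaces $E_s$ split along $A_1$ and the lines $\langle a_r\rangle$, $r\in S$. Their sum is direct provided that

(a) for each $r\in S$, the space $T_r$ and the lines $\langle Z_{r'}\rangle$, $r'\in S\setminus\{r\}$, are independent;

(b) the spaces $A_1\otimes Z_r$, $r\in S$, and $E_s$, $s\notin S$, are independent.

These conditions are open. It therefore suffices to satisfy (a) for each $r$ separately, and (b) separately.

For (a), the codimension of $T_r$ in $B\otimes C$ is $(\dim B-b_r)(\dim C-c_r)\ge\rho\tau\ge|S|$. Since rank-one matrices span $B\otimes C$, suitable $Z_{r'}$ exist. We then choose $B_{r'}$ and $C_{r'}$ to contain their factors.

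For (b), write $B=B'\oplus\langle f_1,\dots,f_\rho\rangle$ and $C=C'\oplus\langle z_1,\dots,z_\tau\rangle$. Take the $Z_r$ to be distinct matrices among the $f_i\otimes z_l$, and require $C_s\subset C'$ for $s\notin S$. The spaces in (b) then split along $C'$ and the lines $\langle z_l\rangle$.

- In $A_1\otimes B\otimes C'$, only the unmarked indices occur. Independence can be achieved by Lemma 2.5 and the second inequality of (12).
- In $A_1\otimes B\otimes z_l$, it suffices that $A_1\otimes\langle f_1,\dots,f_\rho\rangle$ and the $a_s\otimes B_s$, $s\notin S$, be independent. This can be achieved with $B_s\subset B'$, by Lemma 2.3 and the first inequality of (12).

Both requirements are nonempty open conditions on the irreducible variety of data $(a_s,B_s,C_s)_{s\notin S}$ with $a_s\in A_1$ and $C_s\subset C'$. So they can be met simultaneously. □

*Proof of Theorem 1.5.* By symmetry, assume $J\ge K$. Put
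$$\eta=\frac\varepsilon{12},\qquad I'=(1-\varepsilon)I,\qquad M=\sum_rL_r(J-L_r),$$
so that $N=K\Lambda+M$. The hypotheses show that $x=\Lambda/I'$ satisfies $L\le x<J$. Put $y=M/(I'(J-x))$. Since $M\ge\Lambda(J-L)\ge\Lambda(J-x)$, we have $y\ge x\ge L$. Moreover,
$$\Lambda+\frac My=I'J,\qquad (J-x)(K-y)=JK-\frac N{I'}\ge\frac R{1-\varepsilon}. \tag{13}$$
In particular, $y<K$.

*Choice of the grid.* Set
$$g=\lfloor\eta(J-L)\rfloor,\qquad h=\lfloor\eta(K-L)\rfloor.$$
By (4), $g\ge h\ge1$. Set also
$$\rho=\Big\lceil\frac{(1-3\eta)(J-x)}g\Big\rceil,\qquad \tau=\Big\lceil\frac{(1-3\eta)(K-y)}h\Big\rceil,\qquad t=\rho\tau.$$
By (13), $ght\ge(1-6\eta)R/(1-12\eta)\ge R$.

We have $g\rho\le(1-3\eta)(J-L)+g\le J-L$ and $g\ge\eta(J-L)/2$. So $\rho\le2/\eta$, and likewise $\tau\le2/\eta$. By (4),
$$t+2\le576\,\varepsilon^{-2}+2\le6\eta I. \tag{14}$$

Let $j=\lfloor J/g\rfloor$ and $k=\lfloor(K-1)/h\rfloor-\tau$. Then
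$$g(j-\rho)\ge x+3\eta(J-x)-2g,\qquad hk\ge y+3\eta(K-y)-2h.$$
Using $L\le x\le J$ and $g\le\eta(J-L)$, and the corresponding bounds for $y$ and $h$, we obtain
$$g(j-\rho)\ge\max\{L+g,\,(1-2\eta)x\},\qquad hk\ge\max\{L+h,\,(1-2\eta)y\}. \tag{15}$$

Split $B$ into $g$ summands of dimension at least $j$, and $\mathbb C^{K-1}$ into $h$ summands of dimension at least $k+\tau$. Distribute the ranks and the marked indices by Lemma 2.6.

*Verification in a cell.* Let $(b_s,c_s)$ be the pattern of a cell. It has at most $t$ marked indices. By (7) and (15), $b_s\le j-\rho$ and $c_s\le k$. By (14) and (15),
$$\Lambda=(1-12\eta)Ix\le(1-6\eta)I\cdot(1-2\eta)x\le(I-t)\,g(j-\rho). \tag{16}$$
Since $\sum_s b_s\le\lceil\Lambda/g\rceil$, this gives the first inequality of (12).

For the second, apply (8) with $c_s'=c_s$ and $e=1$. Since $gj\le J$ and $g+h\le2\eta(J-L_s)$, relations (15) and (13) give
$$\sum_s\Big(b_s+\frac{(j-b_s)c_s}k\Big)<1+j+\frac1g\Big(\Lambda+\frac{(1+2\eta)M}{hk}\Big)\le1+j+\frac{1+2\eta}{1-2\eta}\cdot\frac{I'J}g.$$
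Now $gj\ge J-g\ge(1-\eta)J$, and
$$(1-12\eta)(1+2\eta)\le1-9\eta\le(1-6\eta)(1-2\eta)(1-\eta).$$
Hence the sum is less than $1+j+(1-6\eta)Ij$. By (14), this is at most $1+(I-t-1)j$.

Every cell is therefore free by Lemma 3.1. By Lemma 2.4, so is the fully marked pattern in format $I\times J\times(K-1)$. Finally, (16) implies $\Lambda\le(I-1)(J-1)$, and (4) implies $L\le\min\{J-2,K-1\}$. Proposition 2.8 completes the proof. □

*Proof of Corollary 1.6.* Let $R\le(1-\varepsilon)R^*$. If $R\ge I$, then $\Lambda\ge IL$ and Theorem 1.5 applies. If $R<I$, then condition (1) holds, and [7, Theorem 2.16] applies.

Conversely, assume generic uniqueness and put $n=L(J+K-L)$. By Lemma 2.1 and (4),
$$R\le\frac{IJK}{I-1+n}\le(1+\varepsilon)\frac{IJK}{I+n},\qquad R\le(J-L)(K-L)+1\le(1+\varepsilon)(J-L)(K-L).$$
Hence $R\le(1+\varepsilon)R^*$. □

## 4. Conclusion.

For large matrices in fixed proportions, with ranks below $\min\{J,K\}$, the number of slices needed for generic uniqueness is the one predicted by counting parameters or one more, and both cases occur. For equal ranks, the threshold for the number of terms is determined asymptotically as $I$, $J-L$ and $K-L$ grow. Two questions are left open: which proportions need the additional slice, and what the sharp asymptotic condition is for unequal ranks when $\Lambda<IL$ and $R$ is comparable to $(J-L)(K-L)$.
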